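# Gains from the Joint Identification of the Multivariate Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hurst exponents $H_1,\dots,H_p$ of a multivariate fractional Brownian motion observed at $n$ equally spaced times are usually estimated one component at a time. We determine how much can be gained by using the components together, when the exponents are distinct. For a single exponent the rate $n^{-1/2}$ cannot be improved, but the variance can be divided by a factor of order $p^3$, and by no more. For a difference $H_i-H_j$ the rate itself can change. Given which principal submatrices of the coherence matrix are singular, we find the exact local minimax rate on the whole existence domain, boundary included. It is $n^{-1/2}(\log n/n)^{h}$ for an explicit $h\ge0$, and it is reached by discrete filtering.

## 1. Introduction, main results

Recordings of brain activity, network traffic or volatility often consist of many correlated signals, each with its own scaling exponent. The multivariate fractional Brownian motion (mfBm) is the basic Gaussian model for such data. Amblard and Coeurjolly (2011) identified it by regressing filtered variances and cross-covariances on the scale. In their experiments, cross-covariances did not improve the estimates of the Hurst exponents, and the correlation hardly affected the accuracy. They therefore recommended treating the components separately. Abry and Didier (2018) report a similar insensitivity for wavelet eigenvalue estimators, and Bibinger, Yu and Zhang (2025) also estimate the exponents componentwise.

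These findings concern particular estimators. We ask about the model itself: *over all estimators and all admissible correlation structures, how much can the other components tell us about a Hurst exponent?*

Some gain is known from the semiparametric theory of long memory (Lobato, 1999; Shimotsu, 2007; Achard and Gannaz, 2016). Lobato's limiting precision matrix is $2(I+G\circ G^{-1})$, where $G$ is the long-run covariance and $\circ$ the entrywise product. Its entries sum to $4p$, against $4$ in dimension one, so a variance is divided by at most $p$. This is also what $p$ independent copies of the signal would give.

Our first result is that the largest gain for the sampled mfBm has order $p^3$. When the scale of the component of interest is known, the smallest asymptotic variance over all correlation structures is equivalent, for large $p$, to the inverse of
$$4n\sum_{i=1}^p\Big(\sum_{j=1}^p\frac1{H_i+H_j}\Big)^2 .$$
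When nothing is known, at most a factor two is lost. The cause is aliasing. Highly coherent components are nearly filtered versions of one signal, and their joint samples reveal frequencies beyond the Nyquist limit, as in the generalized sampling of Papoulis (1977). Here these frequencies are exponentially large in $p$. A log-log regression then has $p$ times more data, spread over a range $p$ times longer.

Our second result is the exact rate for $H_i-H_j$. For example, if two components have coherence one, this rate is
$$n^{-1/2}\Big(\frac{\log n}{n}\Big)^{\min(H_i,H_j)} .$$
The closest earlier work is Hualde (2014), who showed that a difference of memory parameters can be estimated faster than $n^{-1/2}$ in a bivariate model of unbalanced cointegration. A sampled mfBm on the boundary of its existence domain has a similar structure, with aliasing as the cointegration error. We treat all dimensions and all patterns of degeneracy, and we prove a matching lower bound, logarithm included.

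Section 2 describes the model and Section 3 the estimators. Section 4 states the results and their limits, and Section 5 gives examples. The proofs are collected in Section 6.

## 2. Multivariate fBm, Aliasing

### 2.1 Spectral parameters of the mfBm

Let $p\ge2$ and $\mathbf i=\sqrt{-1}$. By Didier and Pipiras (2011), see also Amblard et al. (2013, Theorem 7), the mfBms are, in law, the processes
$$x_j(t)=\int_{\mathbb R}(e^{\mathbf it\omega}-1)\,|\omega|^{-H_j-1/2}\,a_j(\omega)\,B(d\omega),\qquad j=1,\dots,p.\tag{1}$$
Here $B$ is a standard $\mathbb C^p$-valued Gaussian white noise with $B(-d\omega)=\overline{B(d\omega)}$. The row vector $a_j(\omega)$ equals a constant $a_j\in\mathbb C^p$ for $\omega>0$, and $\bar a_j$ for $\omega<0$.

The law depends only on $\theta=(H,Q)$, where $Q_{jk}=a_ja_k^*$. With $\sigma_j^2=\operatorname{var}x_j(1)$,
$$Q_{jj}=\sigma_j^2\,\Gamma(2H_j+1)\sin(\pi H_j)/(2\pi).\tag{2}$$
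The real and imaginary parts of $Q_{jk}$ are multiples of the usual correlation $\rho_{jk}$ and asymmetry $\eta_{jk}$. The *coherence matrix* is $R_{jk}=Q_{jk}/\sqrt{Q_{jj}Q_{kk}}$.

Let $\Theta$ be the set of parameters for which the $H_j\in(0,1)$ are pairwise distinct and $Q$ is positive semidefinite with positive diagonal. We observe $x(1),\dots,x(n)$, and $x(0)=0$.

A *circuit* is a minimal set $\mathcal C$ of indices such that the $a_k$, $k\in\mathcal C$, are linearly dependent over $\mathbb C$. Equivalently, the principal submatrix $Q_{\mathcal C}$ is singular and its proper principal submatrices are not.

Throughout, $C$ denotes constants that are independent of $n$ and locally uniform in $\theta$. Constants $C_0$ are absolute, and $C_\alpha$, $O_\alpha$ depend only on $\alpha$.

### 2.2 Sampling and its consequence on the mfBm

For a row vector $c\in\mathbb C^p$, put $g_c(\omega)=\sum_jc_j|\omega|^{-H_j-1/2}a_j(\omega)$. The spectral matrix $f$ of the sampled process is given by
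$$c f(\lambda)c^*=\sum_{\omega\in\lambda+2\pi\mathbb Z}|g_c(\omega)|^2,\qquad 0<|\lambda|\le\pi .\tag{3}$$
Its aliased part $f^{\rm al}$ is obtained by omitting the term $\omega=\lambda$.

Let $\mathcal A_n$ be the $np$-dimensional space of filters $\phi=(\phi_1,\dots,\phi_p)$ with $\phi_j(\omega)=\sum_{t=0}^nc_{j,t}e^{\mathbf it\omega}$ and $\phi_j(0)=0$. Set
$$U_j\phi(\omega)=\phi_j(\omega)|\omega|^{-H_j-1/2}a_j(\omega),\qquad U_S=\sum_{j\in S}U_j,\qquad U=\sum_{j=1}^pU_j .$$
By (1), $\mathbb E|\sum c_{j,t}x_j(t)|^2=\|U\phi\|^2$, the norm being that of $L^2(\mathbb R;\mathbb C^p)$.

**Proposition 1.** *The matrix $f^{\rm al}$ is continuous and positive definite on $\Theta\times[-\pi,\pi]$. Consequently $\sum_{j,t}|c_{j,t}|^2\le C\|U\phi\|^2$ on $\mathcal A_n$.*

Indeed, the series converges locally uniformly. If $g_c(\lambda+2\pi l)=0$ for all $l\ge1$, then letting $l\to\infty$ gives $c=0$, because the exponents are distinct. The second claim follows from Parseval's identity. Thus the observations have a density even when $Q$ is singular.

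## 3. Estimation method

### 3.1 Basic identities

We first estimate the differences of exponents within a given circuit, labelled $\mathcal C=\{1,\dots,q\}$. Then $a_2,\dots,a_q$ are independent, and $a_1=\sum_{k=2}^q\kappa_ka_k$ with unknown $\kappa_k\ne0$. The targets are $d_k^*=H_k-H_1$.

Let $N=\lceil\log n\rceil$ and $\nu=1000N/n$, with $n$ so large that $8\nu<\pi$. The constant $1000$ is not optimized. Let $b$ be the convolution of $\mathbf 1_{[3/2,7/2]}$ with $N$ uniform densities on $[-\frac1{2N},\frac1{2N}]$. This is an Ehrenpreis cutoff (see Hörmander, 1983, Sections 1.3–1.4), and
$$\mathbf 1_{[2,3]}\le b\le\mathbf 1_{[1,4]},\qquad|b^{(l)}|\le(2N)^l\quad(l\le N).\tag{4}$$
For a dilation $m\in\{1,2\}$ and an order $d$, define a filter by
$$\sum_{l\in\mathbb Z}\psi^{m,d}_le^{\mathbf il\lambda}=b\Big(\frac\lambda{m\nu}\Big)\Big(\frac\lambda{m\nu}\Big)^{d},\qquad|\lambda|\le\pi .$$
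Its coefficients sum to zero. Applying it with order $d_k$ to $x_k$ gives
$$(m\nu)^{H_k}\sum_l\psi_l^{m,d_k}x_k(t+l)=z_k(t)+z_k^{\rm al}(t),\tag{5}$$
where $z_k^{\rm al}$ is the contribution of $|\omega|>\pi$ in (1), and
$$z_k(t)=\int_0^\pi e^{\mathbf it\omega}\,b\Big(\frac\omega{m\nu}\Big)\Big(\frac\omega{m\nu}\Big)^{d_k-H_k}\omega^{-1/2}a_k\,B(d\omega).$$
The processes $z$ and $z^{\rm al}$ are independent. Moreover,
$$z_1=\sum_{k=2}^q\kappa_kz_k\qquad\text{when }d_k=d_k^*\text{ for all }k.\tag{6}$$
So, up to aliasing, the filtered components satisfy a linear relation with coefficients $\kappa_k(m\nu)^{d_k^*}$, which are power laws in $m$.

### 3.2 Methodology

For integers $t\in[n/4,3n/4]$, compute $y_k^m(t)=\sum_{|l|\le n/4}\psi_l^{m,d_k}x_k(t+l)$, with $d_1=0$. Let $\hat\beta_k^m(d)$ be the complex least squares coefficients of $y_1^m$ on $y_2^m,\dots,y_q^m$. Define
$$\Psi_k(d)=\log_2\big|\hat\beta_k^2(d)/\hat\beta_k^1(d)\big|,\qquad k=2,\dots,q.$$
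Start from the differences of the componentwise estimators of Amblard and Coeurjolly, computed with a filter having two vanishing moments. Iterate $\Psi$ exactly $3N$ times and call the result $\hat d$. If a step is undefined, set $\hat d=0$. For $i,j\in\mathcal C$, we estimate $H_i-H_j$ by $\hat d_i-\hat d_j$.

For a single exponent we use a smooth function of finitely many empirical cross-covariances of the second differences of $x$. The weights approximate the Whittle score and are given in Section 6.6.

## 4. Convergence analysis

Put $\lambda_n=(\log n)/n$ and $r_n(h)=n^{-1/2}\lambda_n^h$. For $i\ne j$, define
$$h_{ij}(\theta)=\max_{\mathcal C\ni i,j}\ \min_{k\in\mathcal C}H_k ,$$
where the maximum is over circuits. Set $h_{ij}=0$ if no circuit contains both indices.

**Proposition 2.** *Let $\theta\in\Theta$ and $i\ne j$. Among parameters with the same circuits as $\theta$, the local minimax rate for $H_i-H_j$ is $r_n(h_{ij})$, in the following sense.*

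*(i) There is an estimator whose error is $O_P(r_n(h_{ij}(\theta_n)))$ under every sequence $\theta_n\to\theta$ of such parameters.*

*(ii) Write $r_n=r_n(h_{ij}(\theta))$. There are $c>0$ and $\theta_n\to\theta$, with the same coherence matrix as $\theta$ and with exponents $H+O(r_n)$, for which the following holds when $n$ is large. Under $\theta$ or under $\theta_n$, any given estimator of $H_i-H_j$ errs by at least $cr_n$ with probability at least $1/4$.*

The estimator needs to know a circuit. Part (ii) shows that knowing the entire coherence matrix would not improve its rate.

We turn to a single exponent, say $H_1$. Define the best attainable precision $\mathcal P_0(\theta)$ by
$$\frac1{\mathcal P_0(\theta)}=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta'\in\Theta,\ |\theta'-\theta|\le\delta}n\,\mathbb E_{\theta'}(T_n-H_1')^2,$$
where $T_n$ ranges over all estimators. Define $\mathcal P_1(\theta)\ge\mathcal P_0(\theta)$ in the same way with $\sigma_1$ known, that is, under the restriction $\sigma_1'=\sigma_1$. For one fBm observed alone, these precisions are positive and finite (see Cohen et al., 2013). Let
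$$\tau_i=\sum_{j=1}^p\frac1{H_i+H_j},\qquad J_1=4\sum_i\tau_i^2,\qquad J_0=J_1-\frac2p\Big(\sum_i\tau_i\Big)^2 .$$
If all $H_j\ge\alpha$, then $p^3\le J_1\le p^3/\alpha^2$ and $J_1/2\le J_0\le J_1$.

**Proposition 3.** *Let $0<\alpha<1/2$, and let $H_1,\dots,H_p\in[\alpha,1-\alpha]$ be distinct.*

*(i) For every admissible $Q$, singular or not,*
$$\mathcal P_0\le\mathcal P_1\le J_1+C_\alpha p^2\log p .$$
*If the smallest eigenvalue of $R$ is $\varepsilon>0$, then also $\mathcal P_1\le C_\alpha\,p\log^2(p/\varepsilon)$.*

*(ii) Let $Q^\circ$ be real, of rank one, with positive diagonal. For every positive definite $Q$ close enough to $Q^\circ$,*
$$\mathcal P_0\ge J_0-C_\alpha p^{5/2}\log p,\qquad\mathcal P_1\ge J_1-C_\alpha p^{5/2}\log p .$$

*Hence, as $p\to\infty$ and uniformly in $H$, we have $\sup_Q\mathcal P_1\sim J_1$ and $\sup_Q\mathcal P_0\asymp p^3$.*

The bound on $\mathcal P_0$ in (ii) holds on an open set of nondegenerate models, with all $p(p+1)$ parameters unknown.

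Three limits of this result should be noted. It lets $n\to\infty$ before $p\to\infty$. It gives the leading constant of $\sup_Q\mathcal P_0$ only within a factor two. Finally, (i) shows that a cubic gain requires $\varepsilon$ to be exponentially small in $p$. If $\varepsilon$ is only polynomially small, the gain is $O(p\log^2p)$.

## 5. Examples

### 5.1 Two components

Take $H_1=0.3$, $H_2=0.8$ and $\eta_{12}=0$. The model exists for $|\rho_{12}|\le\rho_{\max}\approx0.75$ (Amblard et al., 2013, Section 3.4). The rate for $H_2-H_1$ is $n^{-1/2}$ inside this interval. In the model with coherence one, which contains the endpoints, it is $n^{-0.8}(\log n)^{0.3}$. Neither exponent can be estimated on its own faster than $n^{-1/2}$.

More generally, let all components be Mandelbrot–Van Ness integrals of one Brownian motion. Then $Q$ has rank one, the circuits are the pairs, and $h_{ij}=\min(H_i,H_j)$.

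### 5.2 High dimensional examples

Consider a factor model in which $Q$ has rank $r<p$ and any $r$ of the $a_k$ are independent. The circuits are the sets of size $r+1$. Therefore $h_{ij}=\min(H_i,H_j,H_{(r+1)})$, where $H_{(r+1)}$ is the $(r+1)$th largest exponent. Every difference can be estimated faster than $n^{-1/2}$, although for $r\ge2$ no pair has coherence one.

If the exponents are equally spaced in $[\alpha,\beta]\subset(0,1)$, Proposition 3 gives
$$\sup_Q\mathcal P_1\sim\frac{4p^3}{(\beta-\alpha)^3}\int_\alpha^\beta\log^2\frac{u+\beta}{u+\alpha}\,du .$$

## 6. Proofs

### 6.1 Proof of Proposition 2 (i)

If $h_{ij}=0$, use the componentwise estimators. They are smooth functions of empirical variances, whose own variances are $O(1/n)$ locally uniformly in $\theta$.

Otherwise, take a circuit attaining $h_{ij}(\theta)$ and label it as in Section 3. It also attains $h_{ij}(\theta_n)$ for large $n$, since the order of the exponents is locally constant. Below, all quantities refer to $\theta_n$, with $h=\min_{\mathcal C}H_k$ and $r_n=r_n(h)$.

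*Truncation.* Allow complex orders $|d|\le2$. On $[1,4]$, the $l$th derivative of $u^d$ is at most $16(2N)^l$ in modulus for $l\le N$. By (4), the $N$th derivative of $b(u)u^d$ is at most $16(4N)^N$. Integrating by parts $N$ times gives $|\psi_l^{m,d}|\le C(4N/(\nu|l|))^N$. Hence
$$\sum_{|l|>n/4}|l|\,|\psi_l^{m,d}|\le Cn^2(16/1000)^N\le Cn^{-2}.$$
In this range $\|x_k(t+l)\|_{L^2}\le C|l|$. So $(m\nu)^{H_k}y_k^m(t)$ differs from (5) by $O(n^{-2})=o(r_n)$ in $L^2$.

*Gram matrices.* Write $\langle u,v\rangle_n$ for the average of $u(t)\overline{v(t)}$ over the $n'\sim n/2$ retained times. Put $\hat G^m_{kl}(d)=(m\nu)^{H_k+H_l}\langle y_k^m,y_l^m\rangle_n$. For real orders,
$$\mathbb E\langle z_k,z_l\rangle_n=G_{kl}(d):=Q_{kl}\int b(u)^2u^{d_k+d_l-H_k-H_l-1}\,du ,$$
which does not depend on $m$.

The spectral densities of $z_k$ and $z_k^{\rm al}$ are supported on an interval of length at most $6\nu$. They are bounded by $C/\nu$ and $C\nu^{2h}$ respectively. Also $\mathbb Ez_k(t)z_l(t')=0$, since $z$ involves only positive frequencies. For $(u,v)=(z_k,z_l)$ or $(z_k,z_l^{\rm al})$, Isserlis' formula therefore gives
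$$\operatorname{var}\langle u,v\rangle_n=n'^{-2}\operatorname{tr}(\Sigma_u\Sigma_v)\le n'^{-2}\|\Sigma_v\|\operatorname{tr}\Sigma_u,$$
where $\Sigma_u,\Sigma_v$ are the covariance matrices. Thus
$$\operatorname{var}\langle z_k,z_l\rangle_n\le\frac C{\log n},\qquad\mathbb E|\langle z_k,z_l^{\rm al}\rangle_n|^2\le Cr_n^2,\qquad\mathbb E\langle z_k^{\rm al},z_k^{\rm al}\rangle_n\le C\nu^{1+2h}=o(r_n).\tag{7}$$
These bounds hold uniformly for complex orders of modulus at most $2$, chosen separately in the two factors. Each inner product is analytic in the first order and antianalytic in the second. Cauchy's formula then shows that $\hat G^m-G\to0$ in probability in $C^1([-1,1]^{q-1})$.

*Contraction.* Let $\beta(\cdot)$ send a Gram matrix to the regression coefficients of the first variable on the others. We have $G(d^*)=\gamma_nQ_{\mathcal C}$ with $C^{-1}\le\gamma_n\le C$. The map $\beta$ is smooth near these matrices, and at them it equals $\kappa$, whose entries stay away from zero. The derivatives of $G$ are bounded uniformly in $n$. Now
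$$\Psi_k(d)=d_k^*+\log_2|\beta_k(\hat G^2(d))|-\log_2|\beta_k(\hat G^1(d))| .$$
It follows that $\Psi-d^*\to0$ in probability in $C^1(V)$, for a ball $V$ of fixed radius around $d^*$. By (6) and (7), $\beta(\hat G^m(d^*))=\kappa+O_P(r_n)$, so $\Psi(d^*)=d^*+O_P(r_n)$.

With probability tending to one, $V$ contains the starting point, and $\Psi$ maps $V$ into itself with Lipschitz constant at most $1/2$. Then
$$|\hat d-d^*|\le C2^{-3N}+2|\Psi(d^*)-d^*|=O_P(r_n).\qquad\square$$

### 6.2 Sums of exponentials

For $\Omega>0$, we describe the frequencies $|\omega|=\Omega e^u$ by
$$v_c(u)=(\Omega e^u)^{1/2}\big(g_c(\Omega e^u),\,g_c(-\Omega e^u)\big)^t=\sum_jc_j\Omega^{-H_j}e^{-H_ju}\xi_j,\qquad\xi_j=(a_j,\bar a_j)^t .$$
These functions form a $p$-dimensional subspace $\mathcal V$ of $L^2(0,\infty;\mathbb C^{2p})$, which does not depend on $\Omega$. Let $X$ be the compression to $\mathcal V$ of multiplication by $u$. Let $M=\sum_k\|ue_k\|^2$, where $(e_k)$ is any orthonormal basis of $\mathcal V$.

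**Lemma 4.** *Assume all $H_j\ge\alpha$, and let $v\in\mathcal V$.*

*(i) $\|v'\|\le2p\|v\|$.*

*(ii) $M\le J_1/2+C_\alpha p^2$. If the smallest eigenvalue of $R$ is $\varepsilon>0$, then also $M\le C_\alpha p\log^2(p/\varepsilon)$.*

*(iii) If all the $a_j$ are equal, then*
$$\operatorname{tr}X=\sum_j\tau_j,\qquad\operatorname{tr}X^2=J_1/2+O_\alpha(p^2),\qquad\|X\|\le C_\alpha p,$$
*and $|v(u)|\le3\sqrt p\,e^{2\sqrt p(|u|+1)}\|v\|$ for all complex $u$.*

Part (i) is a Markov inequality of the type proved for Müntz polynomials by Borwein, Erdélyi and Zhang (1994). The basis below is the classical Malmquist–Takenaka basis, in Potapov's matrix form.

*Proof.* We claim that $\mathcal V$ has an orthonormal basis with Laplace transforms
$$\hat e_k(z)=\frac{\sqrt{2H_k}}{z+H_k}\,\Pi_1(z)\cdots\Pi_{k-1}(z)\,\zeta_k,\qquad\Pi_j(z)=I-\frac{2H_j}{z+H_j}\zeta_j\zeta_j^*,\tag{8}$$
for some unit vectors $\zeta_j$. Take $\zeta_1=\xi_1/|\xi_1|$. The matrix $\Pi_1$ is unitary on the imaginary axis, and $\zeta_1^*\Pi_1(H_1)=0$. So multiplication by $\Pi_1$ is an isometry of the Hardy space, with range orthogonal to $\hat e_1$. For $j\ge2$, put $\xi_j'=\Pi_1(-H_j)^{-1}\xi_j\ne0$. By partial fractions, $(\Pi_1(z)\xi_j'-\xi_j)/(z+H_j)$ is a multiple of $\hat e_1$. Induction applied to the $\xi_j'$ proves (8). It also shows that $e_1,\dots,e_k$ span the first $k$ exponentials.

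(i) In this basis, differentiation is a triangular matrix $D$ with diagonal entries $-H_k$. Integration by parts gives $\langle(D+D^*)v,v\rangle=-|v(0)|^2\le0$. Hence
$$\|D\|\le\|D\|_{HS}\le\|D+D^*\|_{HS}\le|\operatorname{tr}(D+D^*)|\le2p .$$

(ii) Put $w_j(y)=2H_j/(H_j^2+y^2)$ and $W_k=w_1+\dots+w_k$. Since $\|\Pi_j'(\mathbf iy)\|=w_j(y)$,
$$|\hat e_k'(\mathbf iy)|\le\sqrt{w_k}\,(W_{k-1}+1/\alpha).\tag{9}$$
As $w_k\le2/\alpha$, telescoping gives $\sum_kw_k(W_{k-1}+O_\alpha(1))^2=W_p^3/3+O_\alpha(p)W_p$. Moreover $\int W_p=2\pi p$. Plancherel's identity yields $M\le\frac1{6\pi}\int W_p^3+C_\alpha p^2$. By residues,
$$\int w_iw_jw_k=\frac{8\pi(H_i+H_j+H_k)}{(H_i+H_j)(H_j+H_k)(H_k+H_i)}=4\pi\sum_{\rm cyclic}\frac1{(H_i+H_j)(H_i+H_k)} .$$
Summing gives $\int W_p^3=12\pi\sum\tau_i^2$, which proves the first bound.

For the second, write $v=\sum c_je^{-H_ju}\xi_j/|\xi_j|$. The Gram matrix of the $\xi_j/|\xi_j|$ is $\operatorname{Re}R$, with eigenvalues in $[\varepsilon,p]$. So $\|v\|^2\ge\varepsilon|c|^2/2$ and $|v(u)|^2\le(2p/\varepsilon)e^{-2\alpha u}\|v\|^2$. Splitting $\int u^2|v|^2$ at $u=\alpha^{-1}\log(2p/\varepsilon)$ gives $\|uv\|^2\le C_\alpha\log^2(p/\varepsilon)\|v\|^2$.

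(iii) The functions can now be treated as scalar, with $\Pi_j=(z-H_j)/(z+H_j)$ and $\Pi_j'/\Pi_j=-w_j$ on the imaginary axis. Thus (9) becomes $|\hat e_k'|=\sqrt{w_k}(W_{k-1}+O_\alpha(1))$, and $M=J_1/2+O_\alpha(p^2)$.

The Gram matrix of the $e^{-H_ju}$ for the weight $e^{-su}$ is a Cauchy matrix. Its determinant is proportional to $\prod_{j,k}(H_j+H_k+s)^{-1}$. The first two logarithmic derivatives at $s=0$ give
$$\operatorname{tr}X=\sum_j\tau_j,\qquad M-\operatorname{tr}X^2=\sum_{j,k}(H_j+H_k)^{-2}=O_\alpha(p^2).$$

On $\operatorname{Re}z=-\alpha/2$ we have $|\Pi_j|\le3$, so $\|e^{\alpha u/2}e_k\|\le2\cdot3^{k-1}$. For $\|v\|=1$, Jensen's inequality gives $e^{\alpha\langle Xv,v\rangle}\le\|e^{\alpha u/2}v\|^2\le9^p$. This bounds $\|X\|$.

Finally, $e_k(u)=\frac1{2\pi\mathbf i}\oint e^{zu}\hat e_k(z)\,dz$ over the circle $|z|=2\sqrt p$, on which $|\Pi_j|\le e^{2/\sqrt p}$. Hence $|e_k(u)|\le3e^{2\sqrt p(|u|+1)}$, and the Cauchy–Schwarz inequality concludes. $\square$

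**Lemma 5.** *There is an odd multiple $\Omega$ of $\pi$, with $p^2\le\Omega\le C_0p^2$, such that for $|\lambda|<\pi$, $l\in\{0,1,2\}$ and all $c$,*
$$\Big|\,2\pi\sum_{\omega\in\lambda+2\pi\mathbb Z,\ |\omega|>\Omega}\log^l(|\omega|/\Omega)\,|g_c(\omega)|^2-\int_0^\infty u^l|v_c(u)|^2du\,\Big|\le\frac{\|v_c\|^2}p .$$

*Proof.* The first term is a Riemann sum of mesh $2\pi$ for the second, written in the variable $\omega$. The error is at most $2\pi$ times the total variation of the summand. On each half-line the summand equals $\Omega^{-1}u^le^{-u}|v_c^\pm(u)|^2$, where $v_c^\pm$ are the two halves of $v_c$. By Lemma 4 (i), its variation is at most
$$C_0\Omega^{-1}\big(\|v_c\|^2+\|v_c\|\,\|v_c'\|\big)\le C_0\,p\,\Omega^{-1}\|v_c\|^2 .$$
It suffices to take $\Omega/p^2$ larger than an absolute constant. $\square$

This value of $\Omega$ is fixed from now on.

### 6.3 Bounds on the Fisher information

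Choose a basis $(\phi^l)$ of $\mathcal A_n$ such that the $U\phi^l$ are orthonormal. Put
$$K(\omega)=\sum_l|U\phi^l(\omega)|^2,\qquad K_j(\omega)=\sum_l|\phi_j^l(\omega)|^2=\sup_{\|U\phi\|=1}|\phi_j(\omega)|^2 .$$
These functions do not depend on the basis, and $\int K=np$. Conjugating the coefficients of $\phi$ shows that $K_j$ is even. If $\|U\phi\|=1$, Proposition 1 gives $\sum|c_{j,t}|\le C\sqrt n$. Therefore
$$K_j(\omega)\le Cn\min(1,n^2\omega^2),\qquad|\phi_j(z)|\le Cn^{3/2}|z|e^{n|z|}\quad(z\in\mathbb C).\tag{10}$$

Given a set $S$ of indices and a smooth real function $\chi$ with $\chi(0)=0$, define a path $\theta_s$ by
$$H_k\mapsto H_k+s,\qquad a_k\mapsto e^{\chi(s)}a_k\qquad(k\in S).\tag{11}$$
The coherence matrix is constant along this path. In the coordinates $(c_{j,t})_{t\ge1}$, the covariance matrix of the observations is $\Sigma=U^*U$, and $\dot U=-(\log|\omega|-\chi')U_S$. The Fisher information is $I_n(s)=\frac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}^2$. Since $U\Sigma^{-1/2}$ is an isometry,
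$$I_n(s)\le2\|\dot U\Sigma^{-1/2}\|_{HS}^2=2\int\big(\log|\omega|-\chi'(s)\big)^2\sum_l|U_S\phi^l(\omega)|^2\,d\omega,\tag{12}$$
with everything evaluated at $\theta_s$.

**Lemma 6.** *For $n$ large enough, locally uniformly in $\theta\in\Theta$,*
$$\Big(\frac1n\int\log^2|\omega|\,K(\omega)\,d\omega\Big)^{1/2}\le(1+2/p)\sqrt M+C_0\sqrt p\log p .$$

*Proof.* We start with the high frequencies. Write $c_t=(c_{j,t})_j$. Lemma 5 and Parseval's identity give
$$\int_{|\omega|>\Omega}\log^2\frac{|\omega|}\Omega\,|U\phi|^2\le\sum_{t=0}^n\Big(\|uv_{c_t}\|^2+\frac{\|v_{c_t}\|^2}p\Big),\qquad\|U\phi\|^2\ge\Big(1-\frac1p\Big)\sum_{t=0}^n\|v_{c_t}\|^2 .$$
The trace of one positive form relative to another increases when the first is increased, the second is decreased, or the space is enlarged. Dropping the constraint $\phi(0)=0$, we get
$$\int_{|\omega|>\Omega}\log^2\frac{|\omega|}\Omega\,K\le(n+1)\frac{M+1}{1-1/p}.\tag{13}$$

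For the low frequencies, let $0<\delta\le1$ and $\ell=\lceil e^2n\delta+3\log n\rceil$. The filters vanishing to order $\ell+1$ at zero have codimension at most $p\ell$ in $\mathcal A_n$. For such a filter with $\|U\phi\|=1$, and for $|\omega|\le\delta$, Taylor's formula gives
$$|\phi_j(\omega)|\le C\sqrt n\,\frac{(n|\omega|)^{\ell+1}}{(\ell+1)!}\le Cn^{3/2}|\omega|e^{-\ell}\le Cn^{-3/2}|\omega| .$$
Using a basis adapted to this subspace, we obtain $\int_{-\delta}^\delta K\le p\ell+1$ for large $n$. By (10), also $\int_{-\delta}^\delta K\le Cn^3\delta^{2-2\max H_j}$. Hence
$$\int_{-1}^1\log^2|\omega|\,K=\int_0^12|\log\delta|\Big(\int_{-\delta}^\delta K\Big)\frac{d\delta}\delta\le2e^2pn+C\log^3n.\tag{14}$$
Finally, $|\log|\omega||\le\log^+(|\omega|/\Omega)+\log\Omega+\log^+(1/|\omega|)$. Apply Minkowski's inequality with (13), (14) and $\int K=np$. $\square$

The next lemma produces the logarithm in Proposition 2. It uses the branch point of $\omega^{-H}$ at zero. Branch points are exploited in a related way in unique continuation for fractional operators (García-Ferrero and Rüland, 2020).

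**Lemma 7.** *Let $\delta_p=e^{-40p-1}$. For $|\omega|\le\delta_p\lambda_n$, we have $K_j(\omega)\le C\sqrt n\,|\omega|^{2H_j}$.*

*Proof.* Let $\|U\phi\|=1$, and consider the entire function
$$F(w)=\sum_k\phi_k(e^w)e^{-H_kw}a_k .$$
On the real line, $\int|F|^2=\int_0^\infty|U\phi|^2\le1$. For $\operatorname{Re}w\le\log\lambda_n$, (10) gives $|F(w)|\le Cn^{5/2}e^{(1-\max H_k)\operatorname{Re}w}$.

Let $\mathbf F(z)=F(\log\lambda_n+z+\cdot)$, an analytic function with values in $L^2(-\infty,0)$. Its norm is at most $Cn^{5/2}$ for $\operatorname{Re}z\le0$, and at most $1$ for real $z$. The function $\log\|\mathbf F\|$ is subharmonic and bounded above in each of the two left quadrants. The two-constants theorem gives
$$\|\mathbf F(z)\|\le(Cn^{5/2})^{\frac2\pi|\arg(-z)|}.$$
For $z=-40p+\mathbf iy$ with $|y|\le2\pi p$, the exponent is at most $1/10$. Integrate the squared bound over $y$ and use the mean value inequality on unit discs. This gives
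$$|F(\log\omega+2\pi\mathbf il)|\le Cn^{1/4},\qquad0<\omega\le\delta_p\lambda_n,\quad l=0,\dots,p-1 .$$
On the other hand,
$$F(\log\omega+2\pi\mathbf il)=\sum_ke^{-2\pi\mathbf ilH_k}\,\phi_k(\omega)\omega^{-H_k}a_k .$$
The numbers $e^{-2\pi\mathbf iH_k}$ are distinct. Inverting this Vandermonde system gives $|\phi_j(\omega)|\omega^{-H_j}\le Cn^{1/4}$. Take the supremum over $\phi$ and use that $K_j$ is even. $\square$

### 6.4 Proof of Proposition 2 (ii)

Let $h=h_{ij}(\theta)$ and $E=\{k:H_k>h\}$. We first find a set $S$, containing exactly one of $i$ and $j$, such that along (11)
$$|U_S\phi(\omega)|\le C\Big(|U\phi(\omega)|+\sum_{k\notin E}|U_k\phi(\omega)|\Big).\tag{15}$$
If $i$ or $j$ lies outside $E$, let $S$ consist of that index.

Otherwise, no circuit inside $E$ contains both, by the definition of $h$. Being equal or lying in a common circuit inside $E$ is an equivalence relation on $E$ (Oxley, 2011, Section 4.1). Let $S$ be the class of $i$. The spans of $(a_k)_{k\in S}$ and $(a_k)_{k\in E\setminus S}$ meet only at zero. If they did not, the union of bases chosen from the two families would contain a circuit meeting both sets. These spans are constant along (11). So $|U_S\phi|\le C|U_E\phi|$ pointwise, and (15) follows.

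By (12) and (15),
$$I_n(s)\le C\int(\log|\omega|-\chi')^2\Big(K+\sum_{k\notin E}K_k\,|\omega|^{-2H_k-1}\Big)d\omega,\tag{16}$$
where the integrand is evaluated at $\theta_s$. We consider $0\le s\le r_n$.

If $h=0$, the sum is empty. With $\chi=0$, Lemma 6 gives $I_n(s)\le Cn$.

If $h>0$, take $\chi(s)=s\log\lambda_n$. Since $r_n\log\lambda_n\to0$, we have $\theta_s\to\theta$ uniformly in $s$. By Lemma 6, the term $K$ contributes at most $Cn\log^2n$ to (16). Now let $k\notin E$. By (10), the range $|\omega|>\delta_p\lambda_n$ contributes at most
$$Cn\int_{\delta_p\lambda_n}^\infty\log^2(\omega/\lambda_n)\,\omega^{-2H_k-1}d\omega\le Cn\lambda_n^{-2(h+s)}\le Cr_n^{-2}.$$
By Lemma 7 and (10), the remaining range contributes at most
$$C\int_0^{\lambda_n}\log^2\omega\,\min\big(\sqrt n,\ n^3\omega^{2-2H_k}\big)\frac{d\omega}\omega\le C\sqrt n\log^3n .$$

In all cases $I_n(s)\le Cr_n^{-2}$. The total variation distance between the laws at $\theta_0$ and $\theta_s$ is at most the $L^2$ distance between the square roots of their densities, hence at most $\frac s2\sup\sqrt{I_n}$. For $s=2cr_n$ with $c$ small, this is at most $1/2$. The two values of $H_i-H_j$ differ by $2cr_n$. So the two probabilities of erring by at least $cr_n$ sum to at least $1/2$. $\square$

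### 6.5 Proof of Proposition 3 (i)

Use (11) with $S=\{1,\dots,p\}$, and choose $\chi$ to keep $\sigma_1$ constant. By (2), $|\chi'|\le C_\alpha$ for small $s$. By (12), Lemma 6 and Minkowski's inequality, for large $n$,
$$I_n(s)\le2n\Big((1+2/p)\sqrt{M(\theta_s)}+C_\alpha\sqrt p\log p\Big)^2 .$$
The van Trees inequality (Gill and Levit, 1995), with prior $\delta^{-1}\cos^2(\pi s/2\delta)$ on $[-\delta,\delta]$, states that every estimator satisfies
$$\sup_{|s|\le\delta}\mathbb E_{\theta_s}(T_n-H_1-s)^2\ge\Big(\sup_{|s|\le\delta}I_n(s)+\pi^2/\delta^2\Big)^{-1}.$$
Insert either bound of Lemma 4 (ii), with $\alpha/2$ in place of $\alpha$. Then let $n\to\infty$ and $\delta\to0$. $\square$

### 6.6 Proof of Proposition 3 (ii)

For a direction $\dot\theta=(\dot H,\dot Q)$ with $\dot Q$ Hermitian, define the Whittle information
$$\mathcal I_\theta(\dot\theta)=\frac1{4\pi}\int_{-\pi}^\pi\operatorname{tr}\big[(f^{-1}\dot f)^2\big]d\lambda\in[0,\infty].$$
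By Proposition 1, this makes sense on all of $\Theta$. Let $\mathcal E_0(\theta)$ be its infimum subject to $\dot H_1=1$. Let $\mathcal E_1(\theta)$ be its infimum subject to $\dot H_1=1$ and $\dot\sigma_1=0$.

Regard $\dot H$ as a diagonal matrix, and put $\Lambda=\operatorname{diag}(\lambda^{H_j+1/2})$. As $\lambda\downarrow0$, (3) gives
$$\Lambda f\Lambda=Q+O(\lambda),\qquad\Lambda\dot f\Lambda=\dot Q-(\dot HQ+Q\dot H)\log\lambda+O(\lambda).\tag{17}$$
Hence $\mathcal I_\theta(\dot\theta)=0$ forces $\dot\theta=0$. Also, $\mathcal I_\theta$ is finite when $Q$ is positive definite.

*Step 1: if $Q$ is positive definite, then $\mathcal P_k\ge\mathcal E_k$ for $k=0,1$.* The second differences of $x$ have the bounded spectral density $F=|1-e^{\mathbf i\lambda}|^4f$. Let $\mathcal H$ be the real Hilbert space of Hermitian matrix functions with $Z(-\lambda)=\overline{Z(\lambda)}$ and squared norm $\frac1{4\pi}\int\operatorname{tr}Z^2$.

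For a trigonometric polynomial $\Phi\in\mathcal H$, the quantity $m_\Phi(\theta)=\frac1{4\pi}\int\operatorname{tr}(\Phi F)$ is a linear combination of finitely many covariances. Let $T_\Phi$ be its unbiased empirical version, and put $Z_\Phi=F^{1/2}\Phi F^{1/2}$. Isserlis' formula and differentiation give
$$n\operatorname{cov}(T_\Phi,T_{\Phi'})\to\langle Z_\Phi,Z_{\Phi'}\rangle,\qquad\dot m_\Phi=\langle Z_\Phi,F^{-1/2}\dot FF^{-1/2}\rangle,$$
the convergence being locally uniform in $\theta$. The $Z_\Phi$ are dense in $\mathcal H$. Indeed, any $Z$ orthogonal to all of them satisfies $F^{1/2}ZF^{1/2}=0$, hence $Z=0$.

Take local coordinates on the model, the first being $H_1$, with $\sigma_1$ held fixed if $k=1$. For each coordinate, choose $\Phi$ so that $Z_\Phi$ is close to the corresponding $F^{-1/2}\dot FF^{-1/2}$ at $\theta$. Collect the $m_\Phi$ and $T_\Phi$ in vectors $m$ and $T$. The Jacobian of $m$ and the limiting covariance of $\sqrt n\,T$ are then both as close as we wish to the matrix of $\mathcal I_\theta$, which is positive definite.

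Let $\varphi$ be smooth, compactly supported, and equal near $m(\theta)$ to the first coordinate of the local inverse of $m$. The entries of $T$ are Gaussian quadratic forms, so $\mathbb E|T-m|^4=O(n^{-2})$. By Taylor's formula, $n\mathbb E_{\theta'}(\varphi(T)-H_1')^2$ converges uniformly near $\theta$ to a continuous limit. Its value at $\theta$ is as close as we wish to $(\mathcal I_\theta^{-1})_{11}=1/\mathcal E_k(\theta)$.

*Step 2: $\mathcal E_k$ is lower semicontinuous on $\Theta$.* By Proposition 1 and Fatou's lemma, $\mathcal I$ is jointly lower semicontinuous in $(\theta,\dot\theta)$. Let $\theta_l\to\theta$, and let $\dot\theta_l$ satisfy the constraints at $\theta_l$ with $\mathcal I_{\theta_l}(\dot\theta_l)$ bounded. If $\dot\theta_l$ were unbounded, a limit point of $\dot\theta_l/|\dot\theta_l|$ would be a nonzero direction of zero information, which (17) excludes. So a subsequence converges. Its limit satisfies the constraints at $\theta$, and the claim follows.

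It remains to bound $\mathcal E_k$ from below at $\theta^\circ=(H,Q^\circ)$. After multiplying the components by fixed nonzero real constants, we may assume that $Q^\circ=\mathbf 1\mathbf 1^t$ and that all the $a_j$ are equal.

*Step 3: the directions of finite information at $\theta^\circ$.* Let $y,y'$ be nonzero row vectors with $y\mathbf 1=0$. By (17), for small $\lambda>0$,
$$\operatorname{tr}\big[(f^{-1}\dot f)^2\big]\ge\frac{|y\Lambda\dot f\Lambda y'^*|^2}{(y\Lambda f\Lambda y^*)(y'\Lambda f\Lambda y'^*)}\ge\frac{\big|y(\dot Q-\dot HQ^\circ\log\lambda)y'^*+O(\lambda)\big|^2}{C\lambda}.$$
Integrability for all such $y,y'$ forces $y\dot H\mathbf 1=0$ and $y\dot Q=0$. So a direction of finite information with $\dot H_1=1$ has
$$\dot H=I,\qquad\dot Q=2\mu Q^\circ\quad\text{for some real }\mu .$$
If also $\dot\sigma_1=0$, then $|\mu|\le C_\alpha$ by (2). For these directions, with $\mu'=\mu-\log\Omega$,
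$$c\dot f(\lambda)c^*=-2\sum_{\omega\in\lambda+2\pi\mathbb Z}\big(\log(|\omega|/\Omega)-\mu'\big)|g_c(\omega)|^2.\tag{18}$$

*Step 4: the information in these directions.* Fix $0<|\lambda|<\pi$. Put $L=\log\Omega$ and $\ell=\lceil C_0\sqrt p\log p\rceil$. We may assume $\ell+1\le p/2$, since for bounded $p$ the statement follows by enlarging $C_\alpha$.

Let $\mathcal V'\subset\mathcal V$ consist of the functions that vanish at $\log(|\lambda|/\Omega)$ and vanish to order $\ell$ at zero. All functions in $\mathcal V$ take values in one complex line, so $\mathcal V'$ has codimension at most $\ell+1$. Apply Lemma 4 (iii) and Schwarz's lemma on the disc of radius $eL$. If the constant in $\ell$ is large enough, then for $v\in\mathcal V'$ and $|u|\le L$,
$$|v(u)|\le3\sqrt p\,e^{2\sqrt p(eL+1)-\ell}\|v\|\le\Omega^{-2}\|v\| .$$
Now let $v_c\in\mathcal V'$. The term $\omega=\lambda$ vanishes in (3) and (18). The last bound controls the at most $\Omega/\pi$ terms with $\pi\le|\omega|\le\Omega$, and Lemma 5 controls the rest. For $l=0,1$ we obtain
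$$\Big|\,2\pi\sum_{\omega\in\lambda+2\pi\mathbb Z}\log^l(|\omega|/\Omega)|g_c(\omega)|^2-\int_0^\infty u^l|v_c|^2du\,\Big|\le\frac2p\|v_c\|^2 .$$

Thus, on $\mathcal V'$, these two sums are the quadratic forms of $I+\Delta_0$ and $X'+\Delta_1$. Here $X'$ is the compression of $X$, and $\|\Delta_l\|\le2/p$. Put
$$Y=(I+\Delta_0)^{-1/2}(X'+\Delta_1)(I+\Delta_0)^{-1/2}.$$
By (18), $-2(Y-\mu')$ is unitarily equivalent to a compression of $f^{-1/2}\dot ff^{-1/2}$. Compression does not increase the Hilbert–Schmidt norm, so
$$\operatorname{tr}\big[(f^{-1}\dot f)^2\big]\ge4\operatorname{tr}\big[(Y-\mu')^2\big].\tag{19}$$

Since $\|X\|\le C_\alpha p$, we have $\|Y-X'\|\le C_\alpha$. Removing $\ell+1$ dimensions changes $\operatorname{tr}X$ by $O_\alpha(\ell p)$ and $\operatorname{tr}X^2$ by $O_\alpha(\ell p^2)$. Lemma 4 (iii) therefore gives, uniformly in $\lambda$,
$$\operatorname{tr}Y=\sum_j\tau_j+O_\alpha(\ell p),\qquad\operatorname{tr}Y^2=J_1/2+O_\alpha(\ell p^2).$$
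For every $\mu'$ it follows that
$$\operatorname{tr}\big[(Y-\mu')^2\big]\ge\operatorname{tr}Y^2-\frac{(\operatorname{tr}Y)^2}{\dim\mathcal V'}=J_0/2+O_\alpha(\ell p^2).$$
When $\dot\sigma_1=0$, we have $\mu'=O_\alpha(\log p)$, and the left side equals $J_1/2+O_\alpha(\ell p^2)$.

Integrating (19) gives $\mathcal E_k(\theta^\circ)\ge J_k-C_\alpha p^{5/2}\log p$ for $k=0,1$. Steps 1 and 2 transfer this bound, with a larger $C_\alpha$, to $\mathcal P_k(H,Q)$ for all positive definite $Q$ near $Q^\circ$. $\square$

## References

Abry, P. and Didier, G. (2018). Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion. *J. Multivariate Anal.* 168. arXiv:1708.03359.

Achard, S. and Gannaz, I. (2016). Multivariate wavelet Whittle estimation in long-range dependence. *J. Time Series Anal.* 37. arXiv:1412.0391.

Amblard, P.-O. and Coeurjolly, J.-F. (2011). Identification of the multivariate fractional Brownian motion. arXiv:1102.2872.

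Amblard, P.-O., Coeurjolly, J.-F., Lavancier, F. and Philippe, A. (2013). Basic properties of the multivariate fractional Brownian motion. *Séminaires et Congrès* 28. arXiv:1007.0828.

Bibinger, M., Yu, J. and Zhang, C. (2025). Modeling and forecasting realized volatility with multivariate fractional Brownian motion. arXiv:2504.15985.

Borwein, P., Erdélyi, T. and Zhang, J. (1994). Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. Amer. Math. Soc.* 342.

Cohen, S., Gamboa, F., Lacaux, C. and Loubes, J.-M. (2013). LAN property for some fractional type Brownian motion. *ALEA* 10. arXiv:1111.1077.

Didier, G. and Pipiras, V. (2011). Integral representations and properties of operator fractional Brownian motions. *Bernoulli* 17.

García-Ferrero, M. Á. and Rüland, A. (2020). On two methods for quantitative unique continuation results for some nonlocal operators. *Comm. Partial Differential Equations* 45.

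Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Hualde, J. (2014). Estimation of long-run parameters in unbalanced cointegration. *J. Econometrics* 178.

Lobato, I. N. (1999). A semiparametric two-step estimator in a multivariate long memory model. *J. Econometrics* 90.

Oxley, J. (2011). *Matroid Theory*, 2nd edition. Oxford University Press.

Papoulis, A. (1977). Generalized sampling expansion. *IEEE Trans. Circuits Syst.* 24.

Shimotsu, K. (2007). Gaussian semiparametric estimation of multivariate fractionally integrated processes. *J. Econometrics* 137.
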